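# Moments, spurious phases, and distributional maximum entropy for networks of neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy models that match the mean and variance of a collective coordinate in a large neural population can develop a spurious second phase, which disappears when the whole distribution of the coordinate is matched. We ask how many moments it takes to get from one model to the other, and answer this for $N$ neurons driven by a single latent field whose density does not depend on $N$. For identical neurons and fixed $k$, the model that matches $k$ moments has exactly $\lfloor k/2\rfloor+1$ phases as $N\to\infty$. We then let $k$ grow with $N$, allowing finitely many classes of neurons with integer weights. If the field is confined to a bounded interval, with a continuous positive density there, we find a threshold $k_*=(\ln N-\gamma\ln\ln N)/\ln R$ that is sharp to within a bounded number of moments. Below it the predicted distribution breaks into many peaks and asymptotically has no overlap with the data. Above it the model converges to the distributional model in relative entropy. The constants $R$ and $\gamma$ come from the complex singularities of the mean-field equation. For identical neurons that can approach silence, the threshold can instead be a higher power of $\ln N$, or any power of $N$ below $N^{1/2}$.

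## I. Introduction

Maximum entropy methods turn a short list of measured averages into a probability distribution over the states of a neural network [1,2]. Experiments now reach populations of up to a million cells [3], so it matters whether the list can stay short as the number of neurons $N$ grows.

Let $\sigma_n=1$ if neuron $n$ is active and $\sigma_n=0$ if it is silent, and consider a projection of the activity,

$$x=\frac1N\sum_{n=1}^N W_n\sigma_n . \tag{1}$$

Di Carlo, Mignacco, Lynn, and Bialek [4,5] studied models that match the mean activity of each neuron and the variance of such projections. For informative projections, real data push these models to a first-order transition, with a second phase that is absent from the recordings. Their remedy is the *distributional* model, which matches the means and the entire distribution of $x$. It extends an earlier construction for the summed activity [6].

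Between these two models lies a hierarchy. If we match each $\langle\sigma_n\rangle$ and the moments $\langle x\rangle,\dots,\langle x^k\rangle$, the maximum entropy distribution is

$$Q_k(\sigma)=\exp\Big[\sum_n g_n\sigma_n+p(x)\Big],\qquad \deg p\le k, \tag{2}$$

where the polynomial $p$ includes the normalization. Let $S_k$ be its entropy, and let $P$ be the distributional model, with entropy $S_{\rm dist}$. Since $\ln Q_k$ has the same average under $P$ and $Q_k$, the information missed at order $k$ is

$$D_k\equiv S_k-S_{\rm dist}=D_{\rm KL}(P\|Q_k). \tag{3}$$

It cannot increase with $k$. How large must $k$ be before $D_k$ is small, and what happens to the spurious phase along the way?

The first steps of the hierarchy are understood. For identical neurons with fixed correlations, the $k=2$ model concentrates on two values of the activity [7]. This bimodality has been documented in many recordings [8,9], and the phase diagram of the cubic mean-field model is known [10]. Higher orders have been fitted to small populations [11]. Amari et al. showed that a broad distribution of activity in an infinite population requires interactions of all orders [12], and Ref. [13] obtains such distributions by cancelling the combinatorial entropy. The classical convergence theorems for moment problems let $k\to\infty$ with a fixed reference measure [14,15]. Here the reference measure varies exponentially in $N$, and to our knowledge the order required at a given $N$ has not been determined.

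In §II we specify a class of populations, driven by one latent field, for which the distributional model is exact. For identical neurons we show that every two additional moments create one additional phase. Section III contains the main result, the threshold at which this stops when the latent field is bounded. In §IV we return to identical neurons and relate the threshold to the probability of near-silent states. The longer proofs are in the Appendices. They use the duality between moment matching and polynomial approximation of the entropy, which is familiar from work on entropy estimation [16,17].

## II. Models constraining a fixed number of moments

In this section we define the data and then take $N\to\infty$ at fixed $k$. For identical neurons the maximum entropy problem reduces to a classical moment problem.

### A. Formulating the problem

Given a latent field $z$, let the neurons be independent:

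$$P_z(\sigma)=\prod_n\frac{e^{(h_n+zW_n)\sigma_n}}{1+e^{h_n+zW_n}} . \tag{4}$$

Throughout, the pairs $(h_n,W_n)$ repeat a fixed finite list, and $N$ is a multiple of its length. Neurons at the same position in the list form a *class*. The weights are nonzero integers with greatest common divisor one, so $x$ lies on a lattice of spacing $1/N$.

The mean $\bar x(z)$ of the projection increases with $z$, from the smallest possible value $x_-$ to the largest value $x_+$. We write $z(x)$ for its inverse, and $\Delta(z)=\bar x'(z)$ for the susceptibility of the independent neurons. It is convenient to describe the fluctuations of the field through the density $\rho(y)$ of $y=\bar x(z)$, which we take to be independent of $N$. Then

$$P(\sigma)=\int dy\,\rho(y)\,P_{z(y)}(\sigma). \tag{5}$$

This is $\exp(\sum_n h_n\sigma_n)$ times a function of $x$, so it is its own distributional model. Our results therefore apply to any data with the same mean activities and the same distribution of $x$. Since $P$ is positive and satisfies all the constraints, $Q_k$ has the form (2) with finite parameters. By uniqueness and symmetry we can take $g_n$ to be constant on each class.

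By *population activity* we mean the case of identical neurons, $W_n=1$ and $h_n=0$. Then $y$ is the instantaneous firing probability, and $j$ given neurons are active together with probability $\int y^j\rho\,dy$. By symmetry, $Q_k$ is then also the maximum entropy model for *all* correlations among up to $k$ neurons. Thus $D_k$ is the connected information [18] summed over orders greater than $k$.

We write $c$ and $C$ for positive constants that may change from line to line. They depend on the list and on $\rho$, but not on $k$ or $N$. The distributions of the projection are denoted $P(x)$ and $Q_k(x)$.

### B. Counting the phases

Consider the population activity, and let $H(y)=-y\ln y-(1-y)\ln(1-y)$. Let $V$ be the maximum of $\int H\,d\lambda$ over probability measures $\lambda$ on $[0,1]$ that have the first $k$ moments of $\rho$.

Replacing $\rho$ by a maximizer in Eq (5) preserves all the constraints, so $S_k\ge NV$. Counting states gives $S_k\le N\langle H(x)\rangle_{Q_k}+\ln(N+1)$. Every limit point of $Q_k(x)$ has the first $k$ moments of $\rho$, and is therefore a maximizer.

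We identify the maximizer by the method of Chebyshev and Markov [19]. Because $\rho$ is a density, its moments lie in the interior of the set of possible moments. The maximum is a concave function of the moments, so it has a supporting hyperplane there. Evaluating this hyperplane on point masses gives a polynomial $p\ge H$, of degree at most $k$, with $\int p\rho\,dy=V$. Every maximizer is supported on the contact set $\{p=H\}$.

Since $H$ has infinite slope at $0$ and $1$, all contacts are interior, and each is at least a double zero of $p-H$. Given $r$ contacts, Rolle's theorem yields at least $2r-k-1$ zeros, strictly between the outermost contacts, of

$$H^{(k+1)}(y)=-(k-1)!\left[\frac{(-1)^{k+1}}{y^{k}}+\frac1{(1-y)^{k}}\right]. \tag{6}$$

This function has no zero for odd $k$, and only the zero $y=1/2$ for even $k$. Thus $r\le\lfloor k/2\rfloor+1$.

Conversely, a maximizer has more than $k/2$ atoms. Otherwise the square of a polynomial vanishing on the atoms would have degree at most $k$, zero mean under $\lambda$, and positive mean under $\rho$. The support is therefore the whole contact set, and the moments fix the weights. Finally, an $r$-point measure that reproduces $2r-1$ moments of $\rho$ is its Gauss quadrature rule. We have proved:

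**Result 1.** *For the population activity, with any density $\rho$ and fixed $k\ge1$, the distribution $Q_k(x)$ converges as $N\to\infty$ to a measure with exactly $\lfloor k/2\rfloor+1$ atoms. For odd $k$ this measure is the Gauss quadrature rule of $\rho$. For even $k$ it has atoms on both sides of $x=1/2$.*

The case $k=2$ is the known double well [4,7,9]. A third moment moves both phases inside the range of $\rho$, but there are still two of them. Every even order brings back a phase in which most neurons are active, however sparse the data.

## III. Projections: the threshold for convergence

We now let $k$ grow with $N$ and allow the general weights and fields of §II A. We assume that the latent field is bounded:

**(B)** $\rho$ is continuous and positive on an interval $[a,b]$, with $x_-<a<b<x_+$, and vanishes elsewhere.

### A. Singularities of the mean-field equation

Summing $\exp(\sum_n h_n\sigma_n)$ over the states with a given projection gives approximately $e^{Ns(x)}$, where

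$$s(x)=\inf_z\Big[\frac1N\sum_n\ln(1+e^{h_n+zW_n})-zx\Big],\qquad s'(x)=-z(x). \tag{7}$$

For the population activity, $s=H$. To produce a broad distribution, the polynomial in Eq (2) must cancel $Ns(x)$ to within order one. The quality of polynomial approximation depends on singularities in the complex plane, so we write

$$x=\frac{a+b}2+\frac{b-a}4\Big(w+\frac1w\Big). \tag{8}$$

The unit circle in $w$ covers $[a,b]$, and larger circles give ellipses with foci $a$ and $b$.

Let $|w|=R$ be the largest ellipse inside which $z(x)$ continues analytically. We show in Appendix B that $1<R<\infty$, and that the singular points on this ellipse are of two kinds:

- the endpoints $x_\pm$, to which we assign the exponent $2$;
- branch points at which $\Delta$ has a zero of order $m-1$, to which we assign the exponent $2+1/m$.

Let $\gamma$ be the smallest exponent that occurs on the ellipse, and define

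$$\epsilon_k=k^{-\gamma}R^{-k},\qquad \tau=N\epsilon_k,\qquad k_*=\frac{\ln N-\gamma\ln\ln N}{\ln R}. \tag{9}$$

Then $\tau\to0$ when $k-k_*\to+\infty$, and $\tau\to\infty$ when $k-k_*\to-\infty$.

### B. Above and below the threshold

We expect $\tau$ to measure the ripples that the polynomial leaves in $\ln Q_k(x)$. Two things could spoil this expectation. The polynomial might create new phases outside $[a,b]$, and the fields $g_n$ might shift enough to move the singularities. Appendices B and C control both effects and prove the following.

**Result 2.** *Assume (B), and let $k,N\to\infty$. Then*

$$c\,\tau-C\ \le\ D_k\ \le\ C\,\tau+o(1). \tag{10}$$

*If $k-k_*\to+\infty$, then $D_k\to0$, so the total variation distance between $Q_k$ and $P$ tends to zero.*

*If $k-k_*\to-\infty$, then the total variation distance between $Q_k(x)$ and $P(x)$ tends to one. Moreover, $[a,b]$ contains at least $ck$ points with $Q_k(x)\ge P(x)/2$, any two of which are separated by a point with $Q_k(x)\le e^{-c\tau}P(x)$.*

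The number of peaks thus keeps growing until $k$ is close to $k_*$. The overlap between model and data then goes from nearly zero to nearly one within a bounded number of additional moments.

### C. Examples

For the population activity, $z(x)=\ln[x/(1-x)]$ is singular only at $0$ and $1$. If $a+b\le1$, then

$$R=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad\gamma=2. \tag{11}$$

The threshold $k_*$ depends on the data only through the ratio of the highest to the lowest firing probability. A ninefold range gives $R=2$, so that asymptotically each doubling of the population costs one more moment.

To get a rough sense of scale, take $[a,b]=[0.005,0.045]$ and expand $NH$ in Chebyshev polynomials. The first term that a cubic cannot cancel has amplitude about $0.25$ at $N=1400$, but about $180$ at $N=10^6$. At the larger size, the first uncancelled term falls below $0.25$ only at $k=10$. A low order can therefore look adequate for a thousand neurons and fail for a larger population with the same $\rho$.

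Heterogeneity can raise the threshold. Take two equal classes with $W_n=1$ and fields $\pm h$. Then

$$2\bar x(z)-1=\frac{\sinh z}{\cosh z+\cosh h},$$

and $\Delta$ vanishes where $\cosh z=-1/\cosh h$. This gives square-root branch points at $x=\frac12\pm i/(2\sinh h)$. For $[a,b]=[\frac12-d,\frac12+d]$ and large enough $h$, they determine the ellipse:

$$\ln R={\rm arsinh}\frac1{2d\sinh h},\qquad\gamma=\frac52 . \tag{12}$$

With $\rho$ held fixed, the coefficient of $\ln N$ in $k_*$ grows exponentially with $h$.

### D. A better constraint

The minimax entropy principle used in Ref. [4] asks which observables are the most informative ones to constrain. Our proof identifies the observable that the moments are missing. We show in Appendix A that any distribution $Q$ matching the means and $k$ moments has entropy

$$S[Q]\le S_{\rm dist}+N\big[\langle s(x)\rangle_Q-\langle s(x)\rangle_P\big]+o(1), \tag{13}$$

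where the error vanishes as $k,N\to\infty$ at any relative rate.

If we also match $\langle s(x)\rangle$, the bracket is zero. Any prescribed accuracy in the entropy is then reached, at all large $N$, with a number of moments that does not depend on $N$. This constraint plays the role of the entropy-cancelling base measure of Ref. [13].

## IV. Populations near silence

Equation (11) gives $R\to1$ as $a\to0$, so the logarithmic law should fail when the firing probability can approach zero. What replaces it depends on how often this happens. Appendix D proves the following.

**Result 3.** *Consider the population activity, and let $k,N\to\infty$.*

*(a) If $\int\rho\ln[\rho\sqrt{y(1-y)}]\,dy<\infty$, then $D_k\le CN/k^2+o(1)$. Thus $k\gg\sqrt N$ moments suffice.*

*(b) Let $\alpha>0$. If $\rho(y)\le C[y(1-y)]^{\alpha-1}$ everywhere and $\rho(y)\ge cy^{\alpha-1}$ near zero, then*

$$c\,\frac N{k^{2+2\alpha}}-C\ \le\ D_k\ \le\ C\,\frac N{k^{2+2\alpha}}+o(1). \tag{14}$$

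*(c) Let $\kappa>0$. Suppose that $\rho$ is bounded, vanishes near one, and obeys $cy^{-\kappa}\le-\ln\rho(y)\le Cy^{-\kappa}$ near zero. There are constants $c',C'>0$ such that $D_k\to\infty$ for $k\le c'(\ln N)^{1+1/(2\kappa)}$, and $D_k\to0$ for $k\ge C'(\ln N)^{1+1/(2\kappa)}$.*

Taking $\alpha$ small in (b) shows that the exponent $1/2$ in (a) cannot be lowered.

The three kinds of density that we have considered can be told apart by the probability that $M$ neurons are all silent, $P_{\rm sil}(M)=\int(1-y)^M\rho\,dy$. Up to constant factors, and with $\beta=\kappa/(1+\kappa)$:

| Density | Probability of silence | Moments needed |
|---|---|---|
| Assumption (B) | $-\ln P_{\rm sil}\sim M$ | $\ln N$ |
| Result 3(c) | $-\ln P_{\rm sil}\sim M^\beta$ | $(\ln N)^{(1+\beta)/(2\beta)}$ |
| Result 3(b) | $P_{\rm sil}\sim M^{-\alpha}$ | $N^{1/(2+2\alpha)}$ |

The last row includes beta densities with mean at most $1/2$. A firing probability and a pairwise correlation coefficient both equal to $0.02$ give $\alpha\approx1$, so that about $N^{1/4}$ moments are needed. Scaling like that of the middle row, with $\beta$ near $0.9$, has been seen in the hippocampus [20]. Those measurements use clusters of correlated, non-identical cells, so the comparison is only suggestive.

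## V. Conclusion

For identical neurons driven by a fluctuating common field, the double well of Ref. [4] is the first of a sequence of spurious coexistences, and no fixed number of moments removes them. When the field is bounded, the sequence ends abruptly at an order proportional to $\ln N$. This threshold extends to finitely many classes of neurons, where it can be read from the singularities of the mean-field equation. The difficulty lies in cancelling the entropy of the projection, which the distributional model does automatically and which one additional constraint also achieves.

We have treated one projection with integer weights, and we have not analyzed recordings. We have also not determined the exact form of the crossover at $k=k_*+O(1)$. Above the threshold, convergence in relative entropy does not exclude phases of vanishing total weight, which could still matter for Monte Carlo sampling.

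## Appendix A: Entropy and polynomial approximation

### 1. Density of states

For fields $g$ that are constant on classes, let $\Omega_g(x)$ be the sum of $\exp(\sum_ng_n\sigma_n)$ over the states with projection $x$. Define $s_g$ by Eq (7), with $g$ in place of $h$. Then $\omega_g(x)=\Omega_g(x)e^{-Ns_g(x)}$ is the probability of $x$ for independent neurons in the fields $g_n+zW_n$, with $z$ chosen to make $x$ the mean.

Under this law, $Nx$ is a sum of independent copies of a bounded integer variable of span one. The local limit theorem [21] says that such a sum equals its mean, if this is an integer, with probability asymptotic to $(2\pi\times\text{variance})^{-1/2}$. Its Fourier proof is uniform over compact families of laws with a common finite support. Since $|s''|=1/\Delta$,

$$\omega_g(x)=[1+o(1)]\sqrt{\frac{|s_g''(x)|}{2\pi N}}, \tag{A1}$$

uniformly for bounded $g$ and for lattice points in compact subsets of $(x_-,x_+)$. We drop the subscript when $g=h$.

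From Eqs (4) and (7),

$$P_{z(y)}(x)=\omega(x)e^{-Nd(x,y)},\qquad d(x,y)=s(y)+s'(y)(x-y)-s(x). \tag{A2}$$

Since $\Delta$ is bounded, $d(x,y)\ge c(x-y)^2$. A matching upper bound holds on compact subsets of $(x_-,x_+)$. Under (B) we integrate over $y$, using Eq (A1) near $[a,b]$ and $\omega\le1$ elsewhere, to obtain

$$NP(x)\ge c\ \text{ on }[a,b],\qquad NP(x)\le Ce^{-cN\,{\rm dist}(x,[a,b])^2}\ \text{ everywhere}. \tag{A3}$$

We also need a bound near $x_\pm$. Let $\mu_n$ be the firing probabilities under $P_z$, so that $\Delta=N^{-1}\sum_nW_n^2\mu_n(1-\mu_n)$. Conditioning on all classes except the one with the largest $\mu_n(1-\mu_n)$ bounds $\omega$ by the largest atom of a binomial distribution. This gives $\omega\le C(1+N\Delta)^{-1/2}$. For large $|z|$, the distance from $\bar x(z)$ to the nearer endpoint is $N^{-1}\sum_n|W_n|\min(\mu_n,1-\mu_n)\le C\Delta$. Hence

$$\omega(x)\le C\big[1+N\,{\rm dist}(x,\{x_-,x_+\})\big]^{-1/2}.$$

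Put $Z=\sum_x\omega(x)$ and $\nu_N=\omega/Z$, and let $\nu$ be the probability density proportional to $|s''|^{1/2}$. The last bound and Eq (A1) show that $Z$ is of order $\sqrt N$, that $N\nu_N\to\nu$ locally uniformly in the interior, and that $\nu_N\to\nu$ weakly. This is the familiar relation between normalized maximum likelihood and the Jeffreys prior [22].

### 2. Proof of Eq (13)

We assume either (B), or population activity with $D_{\rm KL}(\rho\|\nu)<\infty$. The latter is the hypothesis of Result 3(a), and it also holds in (b) and (c). In this subsection, relative entropies refer to distributions of $x$.

The Gibbs inequality, applied at each value of $x$, gives

$$S[Q]+\sum_nh_n\langle\sigma_n\rangle_Q\le\sum_xQ(x)\ln\frac{\Omega(x)}{Q(x)}=N\langle s\rangle_Q+\ln Z-D_{\rm KL}(Q\|\nu_N). \tag{A4}$$

Equality holds for every mixture of the $P_z$, including $P$. It therefore suffices to show that $D_{\rm KL}(P\|\nu_N)\le D_{\rm KL}(Q\|\nu_N)+o(1)$.

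As $k,N\to\infty$, every moment of $Q(x)$ converges to that of $\rho$, so $Q(x)\to\rho$ weakly. Relative entropy is jointly lower semicontinuous under weak convergence [23]. (Semicontinuity is used in a similar way in Ref. [14].) Hence

$$\liminf D_{\rm KL}(Q\|\nu_N)\ge D_{\rm KL}(\rho\|\nu).$$

For $P$, define $\tilde\nu_N(x)=\int\nu(y)P_{z(y)}(x)\,dy$. The data processing inequality gives

$$D_{\rm KL}(P\|\nu_N)\le D_{\rm KL}(\rho\|\nu)+\langle\ln(\tilde\nu_N/\nu_N)\rangle_P . \tag{A5}$$

By Laplace's method in Eq (A2), $\tilde\nu_N/\nu_N\to1$ locally uniformly in the interior. It remains to treat the endpoints.

- Under (B), the ratio is at most $Z$, because $\tilde\nu_N\le\omega$, and $P$ has exponentially small weight near $x_\pm$.
- For the population activity the ratio is bounded. Indeed, by Stirling's formula, both distributions are within constant factors of $[(K+1)(N-K+1)]^{-1/2}$ at $x=K/N$.

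In both cases the last term of Eq (A5) is at most $o(1)$. This proves Eq (13).

Now let $p$ be any polynomial of degree at most $k$ with $p\ge s$ on $[x_-,x_+]$. Then $\langle s\rangle_{Q_k}\le\langle p\rangle_{Q_k}=\langle p\rangle_P$, so

$$D_k\le N\langle p-s\rangle_P+o(1). \tag{A6}$$

## Appendix B: Singularities and the upper bound

### 1. Integral representation

Because the weights are integers, $\bar x$ is a rational function of $u=e^z$. Thus $u(x)$ is algebraic, and $z=\ln u$ can be singular only at finitely many points, of two kinds.

If $u$ tends to $0$ or $\infty$, then $x$ tends to $x_-$ or $x_+$. Near $u=0$ we have $\bar x-x_-=Au^m[1+O(u)]$, with $A>0$ and $m=\min|W_n|$. The leading singular term of $s$ is then $-m^{-1}(x-x_-)\ln(x-x_-)$. The same holds at $x_+$ by reflection. Since $s$ is real analytic between these two singular points, $1<R<\infty$, and the real points of the closed ellipse lie in $[x_-,x_+]$.

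Otherwise $z$ tends to a zero of $\Delta$, of some order $m-1$. At the corresponding point $x_l$, the leading singular term of $s$ is a nonzero multiple of $(x-x_l)^{1+1/m}$. A singular point of this kind on the ellipse cannot be real.

Take a thin neighborhood of the union of the closed ellipse and $[x_-,x_+]$. Cut it outward, radially in $w$, from $x_\pm$ and from each singular point on the ellipse. In the cut domain $s$ is analytic and bounded, so Cauchy's formula gives

$$s(x)=\int_\Gamma\frac{d\xi(t)}{t-x},\qquad x_-<x<x_+. \tag{B1}$$

Here $\Gamma$ consists of the outer boundary and the cuts. On the outer boundary, $|w|$ exceeds $R$ by a fixed amount. On a cut, the density of $\xi$ is the jump of $s$ divided by $2\pi i$. It behaves as a nonzero multiple of $|t-x_l|^{\gamma_l-1}$, where $\gamma_l$ is the exponent assigned to $x_l$ in §III A.

The two real cuts have a definite sign. For $t<x_-$ the density is

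$$\pi^{-1}\,{\rm Im}\,s(t+i0)=m^{-1}|t-x_-|\,[1+o(1)],$$

which is positive if the neighborhood is thin enough. Together with the reflected statement at $x_+$, this gives

$$\frac{d\xi(t)}{t-x}\le0\quad\text{on both real cuts}. \tag{B2}$$

The rest of $\Gamma$ is at a positive distance from $[x_-,x_+]$. In particular, $\int_\Gamma|d\xi|/|t-x|\le C$ uniformly in $x$.

### 2. Chebyshev coefficients

On $[a,b]$ put $w=e^{i\theta}$ and write $s=\sum_{j\in\mathbb Z}\hat s_{|j|}e^{ij\theta}$. For $t$ off the interval, with $|w(t)|>1$,

$$\frac1{t-x}=\frac1{\sqrt{(t-a)(t-b)}}\sum_{j\in\mathbb Z}w(t)^{-|j|}e^{ij\theta}.$$

We insert this in Eq (B1). At large $j$ the cut from $x_l$ contributes a nonzero constant times $j^{-\gamma_l}w(x_l)^{-j}[1+o(1)]$, and the outer boundary is exponentially smaller than $R^{-j}$. Keeping the points on the ellipse with $\gamma_l=\gamma$,

$$\hat s_j=j^{-\gamma}\Big[\sum_lA_l\zeta_l^{\,j}+o(R^{-j})\Big]. \tag{B3}$$

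The $A_l$ are nonzero, and the $\zeta_l=1/w(x_l)$ are distinct, with $|\zeta_l|=1/R$.

### 3. A polynomial above the entropy

Let $n=\lfloor k/2\rfloor$, and let $T(x)=(w^n+w^{-n})/2$ be the Chebyshev polynomial for $[a,b]$. The same estimates on the cuts give $\int_\Gamma|d\xi|/|T|^2\le C\epsilon_k$.

The expression $[1-T(x)^2/T(t)^2]/(t-x)$ is a polynomial in $x$ of degree less than $2n$. Integrating it against $d\xi$ and taking the real part gives a polynomial $p_0$ that satisfies Hermite's remainder formula,

$$s(x)-p_0(x)=T(x)^2\,{\rm Re}\int_\Gamma\frac{d\xi(t)}{T(t)^2(t-x)} .$$

By Eq (B2), the real cuts make a nonpositive contribution. The rest of $\Gamma$ contributes at most $C\epsilon_kT(x)^2$. Thus $p=p_0+C\epsilon_kT^2$ has degree at most $k$, and $p\ge s$ on all of $[x_-,x_+]$. The formula also shows that $p-s\le C\epsilon_kT^2$ in a fixed real neighborhood of $[a,b]$, and that $p-s\le CT^2$ on $[x_-,x_+]$.

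For real $x$ we have $T(x)^2\le\exp[Ck\,{\rm dist}(x,[a,b])^{1/2}]$. If $k\le N^{1/4}$, Eq (A3) therefore gives $\langle p-s\rangle_P\le C\epsilon_k+Ce^{-cN}$. By Eq (A6), $D_k\le C\tau+o(1)$. For larger $k$, monotonicity gives $D_k=o(1)$. This proves the upper bound in Eq (10), and Pinsker's inequality gives convergence in total variation above the threshold.

## Appendix C: Below the threshold

For the lower bound in Eq (10) we may assume $\tau\ge1$. Then $k=O(\ln N)$, and $D_k\le C\tau$ by Appendix B.

We use three standard facts about a fixed interval [24]. A polynomial $q$ of degree $k$ obeys $\|q'\|_\infty\le Ck^2\|q\|_\infty$ (Markov) and $\|q\|_\infty\le Ck^2\|q\|_1$ (Nikolskii). Every 1-Lipschitz function is uniformly within $C/k$ of such a polynomial (Jackson).

### 1. The fields barely move

Let $\delta=g-h$. By changing the linear term of $p$ in Eq (2), we choose the gauge $\sum_n\delta_nW_n=0$. Put $|\delta|^2=N^{-1}\sum_n\delta_n^2$.

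For a lattice point $x\in[a,b]$, the function $\Lambda(t)=\ln\Omega_{h+t\delta}(x)$ is convex. The relative entropy between $P(\sigma|x)$ and $Q_k(\sigma|x)$ is

$$\Lambda(1)-\Lambda(0)-\Lambda'(0)\ \ge\ \Lambda(1)-2\Lambda(\tfrac12)+\Lambda(0). \tag{C1}$$

Suppose that $|\delta|\le1$, and let $z_0$ and $z_1$ be the minimizers in Eq (7) for the fields $h$ and $g$. They are bounded. Using $(z_0+z_1)/2$ as a trial value for the fields $h+\delta/2$, and the strong convexity of $\ln(1+e^v)$ on bounded sets, we find

$$s_g-2s_{h+\delta/2}+s_h\ge c\,|\delta+(z_1-z_0)W|^2\ge c|\delta|^2 .$$

By Eq (A1), the right side of Eq (C1) is at least $cN|\delta|^2-C$. The left side increases along rays in $\delta$, so in general it is at least $cN\min(|\delta|^2,1)-C$.

The average over $x$ of the conditional relative entropy is at most $D_k\le C\tau$, and $P([a,b])\to1$. Hence $|\delta|\le C\epsilon_k^{1/2}$.

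On the closed ellipse $|w|\le R^{3/4}$, the identity $\bar x(z(x))=x$ shows that $z(x)$ avoids the zeros of $\Delta$ and the poles of $\bar x$. It also avoids the poles of the individual terms of $\bar x$, since their residues are positive and cannot cancel. By the implicit function theorem, $s_g$ is analytic on this ellipse, with $s_g-s=O(|\delta|)$. Its Chebyshev coefficients therefore obey $|\hat s_j(g)-\hat s_j|\le C|\delta|R^{-3j/4}$, and

$$\sum_{j>k}j^2|\hat s_j(g)-\hat s_j|\le Ck^2R^{-5k/4}=o(\epsilon_k). \tag{C2}$$

### 2. The likelihood ratio

By Eqs (A1) and (A3), at lattice points of $[a,b]$,

$$\ln\frac{Q_k(x)}{P(x)}=f(x)+O(1),\qquad f=Ns_g+p+\tfrac12\ln N. \tag{C3}$$

The positive part of this logarithm has mean at most one under $P$, so its absolute value has mean at most $D_k+2$. With Eq (A3), this gives $N^{-1}\sum_{x\in[a,b]}|f(x)|\le C(D_k+1)$.

By Eqs (B3) and (C2), the Chebyshev terms of $f$ beyond degree $k$ sum to a function of size $O(\tau)$, with derivative $O(k^2\tau)$. Applying the Markov and Nikolskii inequalities to the remaining terms gives $\|f'\|_\infty\le Ck^4(\|f\|_1+\tau)$, with norms taken on $[a,b]$. Since $k^4/N\to0$, we can pass from the sum to an integral:

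$$\|f\|_1\le C(D_k+1)+o(\tau). \tag{C4}$$

In particular $\|f\|_1\le C\tau$, and $f$ varies by $o(\tau)$ over one lattice spacing.

### 3. The ripples cannot be cancelled

Regard $F(w)=w^{k+1}f/\tau$ as a function on the unit circle. The polynomial $p$ affects only its positive frequencies. By Eqs (B3) and (C2), the other frequencies sum to

$$\sum_{j\ge0}\frac{\hat s_{k+1+j}(g)}{\epsilon_k}\,w^{-j}=\sum_l\frac{A_l'\,w}{w-\zeta_l}+e(w).$$

Here $A_l'=A_l\zeta_l^{k+1}R^k$ has modulus $|A_l|/R$, and $e(w)\to0$ uniformly on the circle. It follows that

$$G(w)=(1-w^2)\,[F(w)-e(w)]\prod_l(w-\zeta_l)$$

extends analytically to the closed unit disc. Its value at $\zeta_1$ does not involve $p$:

$$|G(\zeta_1)|=\Big|(1-\zeta_1^2)A_1'\zeta_1\prod_{l\ne1}(\zeta_1-\zeta_l)\Big|\ge c.$$

On the circle, $|G|\le C|\sin\theta|\,|f|/\tau+o(1)$, and $|\sin\theta|\,d\theta$ is proportional to $dx$. Cauchy's formula therefore gives

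$$c\le\int|G|\,d\theta\le C\|f\|_1/\tau+o(1). \tag{C5}$$

Together with Eq (C4), this proves $D_k\ge c\tau-C$.

### 4. Overlap and peaks

Now suppose that $\tau\to\infty$. Since $\ln|G|$ is subharmonic, its average against the Poisson kernel at $\zeta_1$ is at least $\ln|G(\zeta_1)|\ge-C$. This kernel is bounded above and below, and $\int|G|\,d\theta\le C$ by Eq (C5). Thus the negative part of $\ln|G|$ has a bounded integral.

Fix a small $\eta>0$. Where $|f|\le2\eta\tau$ we have $|G|\le C\eta+o(1)$, so this part of $[a,b]$ has length at most $C/\ln(1/\eta)$. By Eq (C3) and the slow variation of $f$, at most $CN/\ln(1/\eta)$ lattice points of $[a,b]$ have $|\ln(Q_k/P)|\le\eta\tau$. By normalization, at most $CNe^{-\eta\tau}$ of them have $Q_k\ge e^{\eta\tau}P$.

All the other lattice points of $[a,b]$ are *low*, meaning that $Q_k\le e^{-\eta\tau}P$. The low points have probability at least $1-C/\ln(1/\eta)-o(1)$ under $P$, and at most $e^{-\eta\tau}$ under $Q_k$. Since $\eta$ is arbitrary, the total variation distance tends to one.

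To count peaks, call a lattice point *high* if $Q_k\ge P/2$. Let $F_P$ and $F_Q$ be the cumulative distributions of $x$. Their $L^1$ distance is the largest difference between the means of a 1-Lipschitz function. Since $k$ moments agree, Jackson's theorem gives $\int|F_P-F_Q|\,dx\le C/k$.

Divide $[a,b]$ into equal windows of length approximately $L/k$. In a window with no high point, $F_P-F_Q$ increases by at least $c/N$ at each lattice point. Such a window contributes at least $c(L/k)^2$ to the integral, so these windows are at most a fraction $C/L$ of the total.

For large fixed $L$ and small fixed $\eta$, at least half of the windows therefore contain both a high and a low point. Choosing high and low points alternately from successive such windows completes the proof of Result 2.

## Appendix D: Bounds near silence

### 1. Upper bounds

For odd $m\ge3$ and integer $r\ge1$, define a polynomial of degree $r(m-1)/2$ by

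$$q(x)=\Big[\frac{\sin m\theta}{m\sin\theta}\Big]^r,\qquad x=\sin^2\theta .$$

On $[0,1]$ we have $q(x)^2\le\min\{1,(m^2x)^{-r}\}$. The roots of $q$ are positive and $q(0)=1$, so for $t\ge0$ we have $q(-t)\ge1-q'(0)t\ge1+(m^2-1)t/6$.

Consider

$$-x\ln x=\int_0^\infty\Big[1-\frac x{1+t}-\frac t{x+t}\Big]dt,\qquad E(x)=\int_0^\infty\frac{t}{x+t}\,\frac{q(x)^2}{q(-t)^2}\,dt .$$

The pole at $x=-t$ cancels in the sum of the two integrands. Thus $-x\ln x+E(x)$ is a polynomial of degree less than $rm$, and so is $p(x)=H(x)+E(x)+E(1-x)$. Also $0\le E\le6q^2/(m^2-1)$. With $\tilde x=\min(x,1-x)$, Eq (A6) gives

$$D_k\le\frac{CN}{m^2}\big\langle\min\{1,(m^2\tilde x)^{-r}\}\big\rangle_P+o(1)\qquad\text{if }rm\le k, \tag{D1}$$

where $C$ does not depend on $r$.

For (a), take $r=1$ and let $m$ be the largest odd number not exceeding $k$.

For (b), comparison with the beta-binomial distribution gives $P(\tilde x\le y)\le Cy^\alpha$ for $y\ge1/N$. Fix $r>\alpha$, and let $m$ be the largest odd number not exceeding $k/r$. If $k\le\sqrt N$, summing over dyadic ranges of $m^2\tilde x$ bounds the average in Eq (D1) by $Cm^{-2\alpha}$. Larger $k$ follow by monotonicity.

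For (c), take $r=\lceil\ln N\rceil$ and $m\simeq M(\ln N)^{1/(2\kappa)}$. By the Chernoff bound for the binomial distribution, the average in Eq (D1) is at most

$$e^{-2r}+P(\tilde x\le e^2/m^2)\le N^{-2}+\int_0^{2e^2/m^2}\rho\,dy+Ce^{-cN/m^2}.$$

This is $O(N^{-2})$ if the constant $M$ is large enough.

### 2. Lower bounds

Suppose that $|\phi|\le\rho$, and that $\phi$ is orthogonal to all polynomials of degree at most $k$. We claim that

$$D_k\ge N\Big|\int H\phi\,dy\Big|-C. \tag{D2}$$

Indeed, using $\rho\pm\phi$ in Eq (5) gives a distribution $P'$ that satisfies all the constraints. Equation (A4) is an equality for both $P$ and $P'$. The Bernoulli relative entropy obeys $d(x,y)\le(x-y)^2/[y(1-y)]$, so

$$0\le H(y)-\langle H(x)\rangle_{P_{z(y)}}=\langle d(x,y)\rangle_{P_{z(y)}}\le1/N.$$

Finally, $\rho\pm\phi\le2\rho$ and Eq (A5) give $D_{\rm KL}(P'\|\nu_N)\le C$. Thus $S[P']-S_{\rm dist}\ge\pm N\int H\phi\,dy-C$, which proves the claim.

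For (b), choose $b<1$ such that $\rho\ge cy^{\alpha-1}$ on $(0,b]$. Put $y=b\sin^2\theta$ with $0\le\theta\le\pi/2$, so that $\rho\,dy\ge c\sin^{2\alpha-1}\theta\cos\theta\,d\theta$. Fix an integer $r\ge\alpha$, and define

$$J(\theta)=\cos^2\theta\,\Big[\frac{\sin k\theta}{k\sin\theta}\Big]^{2r+2}\cos[2(2r+3)k\theta],\qquad \phi\,dy=c_0\,k^{1-2\alpha}(k\sin\theta)^{2r}J(\theta)\,d\theta,$$

with $\phi=0$ for $y>b$. Since $\min(v^{2r},v^{-2})\le v^{2\alpha-1}$ for $v>0$, a small constant $c_0$ ensures that $|\phi|\le\rho$.

Each factor of $J$ has nonnegative Fourier coefficients, and $J(0)=1$. So $J$ is a convex combination of the functions $\cos2j\theta$ with $(r+2)k\le j\le(3r+4)k$. Multiplication by $\sin^{2r}\theta$ shifts $j$ by at most $r$. Hence $\phi$ is orthogonal to polynomials of degree at most $k$.

Up to a periodic analytic function, $H(b\sin^2\theta)\sin^{2r}\theta$ equals $-b\sin^{2r+2}\theta\,\ln\sin^2\theta$. For $j>0$, the coefficient of $e^{2ij\theta}$ in $-\ln\sin^2\theta$ is $1/j$. Each factor of $\sin^2\theta$ acts on the coefficients as $-\frac14$ times a second difference. The resulting coefficients are asymptotic to $b(-\frac14)^{r+1}(2r+2)!\,j^{-2r-3}$, so they all have the same sign at large $j$. Therefore

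$$\Big|\int H\phi\,dy\Big|\ge c\,k^{1-2\alpha+2r}\,k^{-2r-3}=c\,k^{-2-2\alpha},$$

and Eq (D2) gives the lower bound in Eq (14).

For (c), fix a small $b>0$ and put $a=M(\ln N)^{-1/\kappa}$, with $M$ large enough that $\rho\ge N^{-1/2}$ on $[a,b]$. Let $n$ be the even member of $\{k+1,k+2\}$. Let $L_n$ be the Legendre polynomial of degree $n$ for $[a,b]$, which obeys $|L_n|\le1$ there. Take $\phi=N^{-1/2}L_n$ on this interval, and zero elsewhere.

By Eq (6), $-H^{(n)}\ge(n-2)!\,y^{1-n}$. Rodrigues' formula and $n$ integrations by parts give

$$\Big|\int_a^bHL_n\,dy\Big|\ge\frac1{n^2}\int_a^b y\Big[\frac{(y-a)(b-y)}{y(b-a)}\Big]^ndy\ge\frac a{n^2}\,e^{-Cn\sqrt a}.$$

In the last step we kept only $\sqrt a\le y\le2\sqrt a$. If $k\le c'(\ln N)^{1+1/(2\kappa)}$ with $c'$ small, the exponential is at least $N^{-1/4}$. Equation (D2) then gives $D_k\ge N^{1/4}(\ln N)^{-C}-C\to\infty$. This completes the proof of Result 3.
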